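# Finding Escape Directions on the Boundary of a Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of an indefinite quadratic form $(u-x)^\top A(u-x)$ over a convex set $\mathcal C$, where $x$ is an arbitrary point of $\mathcal C$. The saddle-escaping framework of Mokhtari, Ozdaglar and Jadbabaie assumes a $\rho$-approximation for this problem, but the classical approximation ratios vanish as $x$ approaches the boundary. We give an algorithm whose ratio depends neither on $x$ nor on the dimension. If $\mathcal C$ is defined by a fixed number of convex polynomials of degree $k$, it runs in polynomial time and achieves $\rho=\Omega(k^{-4})$. On $\ell_p$ balls with $p\ge2$ it achieves $\rho=\Omega(p^{-2})$. Improving either order is NP-hard. In particular, moving $x$ from the center of an $\ell_p$ ball to its boundary squares the optimal ratio $\Theta(1/p)$. With $m$ constraints the ratio loses a factor $O(\log^2 2m)$, and the running time is a fixed polynomial times $O(\sqrt{\log 2m}\,\log\kappa)^m$, where $\kappa$ is a condition number. Under the Exponential Time Hypothesis, an exponent linear in $m$ is necessary even for concentric ellipsoids.

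## 1 Introduction

Many problems in machine learning take the form
$$\text{minimize } f(x)\qquad\text{subject to } x\in\mathcal C, \tag{1}$$
where $f$ is smooth and nonconvex and $\mathcal C\subset\mathbb R^d$ is compact and convex. First-order methods for (1) can stall at a saddle point $x$. Without constraints, one eigenvector computation either finds a direction of negative curvature at $x$ or shows that there is none. With constraints, the direction must also be feasible, and the eigenvalue problem becomes
$$q^*=\max\{\,q(z):=z^\top Az \;:\; x+z\in\mathcal C\,\}. \tag{2}$$
In this application $A=-\nabla^2f(x)$, and one linear constraint is added to keep $\nabla f(x)^\top z$ small. We call (2) the *anchored quadratic program* and $x$ its *anchor*.

Mokhtari, Ozdaglar and Jadbabaie [16] showed that if this subproblem can be solved within a factor $\rho$ at the iterates, then $O(\max\{\epsilon^{-2},\rho^{-3}\gamma^{-3}\})$ iterations suffice to reach an $(\epsilon,\gamma)$-second-order stationary point (SOSP). We ask which sets admit such a factor at every anchor, and how large it can be.

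A few sets, such as Euclidean balls, allow an exact solution. The classical approximation algorithms for other sets need an anchor well inside $\mathcal C$, whereas constrained stationary points often lie on the boundary. For intersections of ellipsoids, [16] imposes a sign condition on the Hessian, but we show that the subproblem remains NP-hard under that condition. To our knowledge, no family of sets was known on which (2) is hard to solve exactly and yet has a dimension-free ratio at every anchor.

**Contributions.** We identify one inequality on the constraint functions, with a parameter $\beta$, that gives the ratio $\Omega((\beta\log 2m)^{-2})$ at every anchor (Theorem 4). For a fixed number of constraints, the running time is polynomial in $d$ and in the logarithm of the accuracy. We also prove the following lower bounds (Theorems 11 and 12).

| Feasible set | Guarantee at every anchor | Lower bound |
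|---|---|---|
| $O(1)$ convex polynomials of degree $k$ | $\rho=\Omega(k^{-4})$ | $\rho=Ck^{-4}$ is NP-hard |
| $\ell_p$ ball, $p\ge2$ | $\rho=\Omega(p^{-2})$ | $\rho=Cp^{-2}$ is NP-hard |
| $m$ ellipsoids | $\rho=\Omega(\log^{-2}2m)$ in time $O(\sqrt{\log 2m}\log\kappa)^m\cdot\mathrm{poly}$ | time $(\log\kappa)^{o(m)}\cdot\mathrm{poly}$ contradicts the Exponential Time Hypothesis (ETH) |

The polynomials need no sum-of-squares certificate, and the algorithm solves no semidefinite program. It makes the framework of [16] applicable to all these sets with no sign condition on the Hessian (Corollary 5).

### 1.1 Related work

**Interior anchors.** For $m$ ellipsoids centered at the anchor, Nemirovski, Roos and Terlaky [18] obtain $\rho=\Omega(1/\log 2m)$. Tseng [23] allows other centers and obtains $(1-\chi)^2/(\sqrt m+\chi)^2$, where $\chi$ tends to $1$ as the anchor approaches the boundary. The dependence on $m$ is improved in [10]. At the center of an $\ell_p$ ball the optimal ratio is $\Theta(1/p)$ [9, 12]. Bhattiprolu, Lee and Naor [5] treat symmetric bodies of bounded type-2 constant, again from the center, given a separation oracle for an auxiliary set of matrices.

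**Boundary anchors.** Nouiehed, Lee and Razaviyayn [19] show that testing approximate second-order stationarity under linear constraints is NP-hard. Algorithms for a small number of linear constraints appear in [2, 19]. Bienstock [6] solves problems with a fixed number of quadratic constraints to any accuracy, in time polynomial in $d$ with an exponent that grows with $m$. For ellipsoids, our gain is that this exponent is an absolute constant. Other work uses conditions based on the active face [13, 14] or on a barrier [7], and does not approximate (2) at a prescribed point.

**Techniques.** Ahmadi, Chaudhry and Zhang [1] proved that convex polynomials satisfy inequality (3) below, and Slot, Steurer and Wiedmer [21] used it for convex minimization. Guessing a few linear forms on a geometric grid is a standard device [15]. Our second-order step is related in spirit to Grothendieck-type bounds for local maxima [17] and to Hessian-guided walks [20, 22]. Constant-gap hardness for quadratic forms on nonnegative vectors, which underlies Theorem 11, also appears in [3].

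## 2 Preliminaries and Definitions

Unmarked norms are Euclidean or spectral, and $\mathbb B(c,r)$ is a closed ball. Following [16], a point $x\in\mathcal C$ is an $(\epsilon,\gamma)$-SOSP of (1) if two conditions hold:

- $\nabla f(x)^\top(u-x)\ge-\epsilon$ for all $u\in\mathcal C$;
- $(u-x)^\top\nabla^2f(x)(u-x)\ge-\gamma$ for all $u\in\mathcal C$ with $\nabla f(x)^\top(u-x)=0$.

Values of (2) below $\gamma$ are therefore irrelevant, which suggests the following notion.

**Definition 1.** Let $\rho\in(0,1]$ and $\gamma>0$. A vector $z$ is a *$(\rho,\gamma)$-solution* of (2) if $x+z\in\mathcal C$ and, in case $q^*\ge\gamma$, also $q(z)\ge\rho q^*$.

It matters that $q$ has no linear term. If the best improvement of every quadratic polynomial could be approximated from every anchor, then repeatedly moving the anchor would converge linearly to the global optimal value. Computing that value is NP-hard on $\ell_p$ balls with $p>2$ [9].

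**Definition 2.** Let $\beta\ge2$. A convex $C^2$ function $F:\mathbb R^d\to\mathbb R$ is *$\beta$-regular* if, for all $u$ and $y$,
$$(y-u)^\top\nabla^2F(u)(y-u)\le\beta\,\big[F(y)-F(u)-\nabla F(u)^\top(y-u)\big]. \tag{3}$$

Affine functions are $\beta$-regular. Nonnegative linear combinations and affine substitutions preserve the property with the same $\beta$.

**Proposition 3.**

1. *A convex polynomial of degree at most $k$ is $4k^2$-regular* ([1, proof of Lemma 5]; see [21, Lemma 2.1]).
2. *For real $p\ge2$, the functions $\|u\|^p$ and $\|u\|_p^p$ are $2(p-1)$-regular.*
3. *For even $p$, the $p$-th power of the Schatten $p$-norm is $2(p-1)$-regular.*

We make two assumptions on the feasible set.

**Assumption 1.** $\mathcal C=\{u:F_i(u)\le0,\ i=1,\dots,m\}$, where every $F_i$ is $\beta$-regular.

**Assumption 2.** $\mathcal C$ has diameter at most $D$. It contains a ball of radius $r_0$ at whose center every $F_i$ is negative.

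The numbers $\beta$, $D$ and $r_0$ are known. We put
$$\kappa=\max\{2,\ D/r_0,\ \|A\|D^2/\gamma\},$$
and any known upper bound may be used in its place.

As in [16], we count arithmetic operations. Evaluating $F_i$ and its first two derivatives also counts as an operation. We do not spell out the usual rounding for rational data. The ellipsoid routines we use have finite-precision versions [8], and our own subroutine is analyzed with errors.

Finally, we split each constraint at the anchor. Let
$$g_i=-\nabla F_i(x),\qquad \ell_i(z)=-F_i(x)+g_i^\top z,\qquad \phi_i(z)=F_i(x+z)+\ell_i(z).$$
Then $\phi_i$ is nonnegative and $\beta$-regular, $\phi_i(0)=0$, and $\ell_i(0)\ge0$. The feasible set of (2) is
$$\mathcal K=\mathcal C-x=\{z:\phi_i(z)\le\ell_i(z),\ i=1,\dots,m\}. \tag{4}$$

## 3 Main Result

In (4), the linear term $\ell_i$ must pay for the curvature term $\phi_i$. We guess the approximate value $t_i$ of each $\ell_i$ at a nearly optimal point. Shrinking that point by a factor $\lambda$ leaves a linear term of at least about $\lambda t_i$ and a curvature term of at most $\beta\lambda^2t_i$. For $\lambda$ of order $1/\beta$, this creates room for a correction of either sign. The objective shrinks by $\lambda^2$, which explains the ratio $\beta^{-2}$.

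We fix the following parameters, with no attempt to optimize constants:
$$\nu=\lceil\ln 2m\rceil,\quad \delta=\frac1{100\sqrt\nu},\quad a=\frac{\delta^2}{\beta},\quad \lambda=11a,\quad H=\frac{18\beta\nu^2}{a},\quad r_1=\frac{\delta r_0}{32\kappa},\quad R=(d+1)^2. \tag{5}$$
Let $U_i=\ell_i(0)+D\|g_i\|$. The *grid* consists of the vectors $t\in\mathbb R^m$ with
$$t_i\in\big\{U_i(1-\delta/2)^j:\ j\in\mathbb Z,\ 0\le j\le(2/\delta)\ln(24\kappa^2)\big\}.$$
Each grid vector defines a convex *cell* $\mathcal T$, a symmetric set $\mathcal S$, and a value $V$:
$$\mathcal T=\{y\in\mathcal K:(1-\delta)t_i\le\ell_i(y)\le t_i\ \ \forall i\},\qquad \mathcal S=\mathcal T-\mathcal T,\qquad V=\max_{w\in\mathcal S}q(w). \tag{6}$$

We use the algorithmic Löwner–John theorem [8, Theorem 4.6.1] in the following form. Given a separation oracle for a closed convex set $\mathcal T\subset\mathbb B(0,D)$, it takes $\mathrm{poly}(d,\log(D/r_1))$ operations to do one of two things:

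- certify that $\mathcal T$ contains no ball of radius $r_1$; or
- find a point $c$ and an origin-centered ellipsoid $E$ with $c+E/R\subset\mathcal T\subset c+E$.

We call this *rounding* the cell. The gradients of the constraints in (6) provide the separation oracle.

> **Algorithm 1: anchored quadratic programming**
>
> Start with the candidate $0$. For each grid vector $t$:
>
> 1. Round the cell $\mathcal T$. Skip it if it is certified to contain no ball of radius $r_1$.
> 2. *First-order step.* Compute $\bar y\in\mathcal T$ as in Section 4, and skip the cell if none is found. Add the candidate $\lambda\bar y/2$.
> 3. *Second-order step.* For each integer $0\le j\le\log_2(4\kappa)$, run Algorithm 2 with $\mu=2^j\gamma/(4H)$. If it returns $v$, add the candidates $(\lambda\bar y\pm v)/2$.
>
> Return the feasible candidate with the largest value of $q$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Let $x\in\mathcal C$ and the symmetric matrix $A$ be arbitrary, and put*
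$$\rho=\frac{10^{-7}}{\beta^2\lceil\ln2m\rceil^2},\qquad N=1+\frac2\delta\ln(24\kappa^2)=O\big(\sqrt{\log2m}\,\log\kappa\big).$$

1. *If the $F_i$ are polynomials of degree at most $k$, Algorithm 1 is deterministic and returns a $(\rho,\gamma)$-solution in $N^m\,\mathrm{poly}(d,m,k,\log\kappa)$ operations.*
2. *For general $F_i$, a randomized version returns a $(\rho,\gamma)$-solution with probability at least $1-\zeta$ in $N^m\,\mathrm{poly}(d,m,\log\kappa,\log(1/\zeta))$ operations.*

Together with Proposition 3, this gives the guarantees in the table. It also gives $\rho=\Omega(p^{-2})$ on Schatten balls of even order $p$. Since $(\ln\kappa)^m\le m!\,\kappa$, we have $N^m\le2^{O(m\log2m)}\kappa$. The algorithm is therefore fixed-parameter tractable in $m$ when $\kappa$ is polynomially bounded.

Inserting Theorem 4 into the framework of [16] gives the following result.

**Corollary 5.** *Suppose in addition that $f$ has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian on $\mathcal C$, and that $\|\nabla f\|\le G$ there. For $\epsilon,\gamma\le1$, a feasible descent method reaches an $(\epsilon,\gamma)$-SOSP of (1) from any $x_0\in\mathcal C$ in*
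$$O\big(\max\{\epsilon^{-2},\ (\beta\log2m)^6\gamma^{-3}\}\big)$$
*iterations, with high probability in the randomized case. The hidden constant depends only on $L$, $M$, $D$ and $f(x_0)-\min_{\mathcal C}f$. Each iteration uses one approximate linear minimization and at most one call to Algorithm 1. The call has $m+1$ constraints, and its $\kappa$ is polynomial in $\beta,m,L,M,G,D,1/r_0$ and $1/\gamma$.*

The proof of Theorem 4 has two parts. Section 4 shows that, in some cell, the first-order step loses little more than $V$. Sections 5 and 6 show that the second-order step recovers this loss at scale $\lambda$ while preserving feasibility.

## 4 First-Order Step: A Good Point in a Good Cell

At an optimal point, some $\ell_i$ may be zero or extremely small. Moving slightly into the interior brings all these values within the range of the grid.

**Proposition 6.** *Some cell contains a ball $\mathcal B$ of radius $r_1$ on which $q\ge q^*-\gamma/4$.*

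We call such a cell *good*. In each cell we run the central-cut ellipsoid method from $\mathbb B(0,D)$ as if $q$ were concave. At a center $y$ we proceed as follows.

- If $y\notin\mathcal T$, keep a half-space containing $\mathcal T$.
- If $y\in\mathcal T$, record $y$. Stop if $Ay=0$, and otherwise keep $\{y':y^\top A(y'-y)\ge0\}$.

We also stop once the ellipsoid has smaller volume than a ball of radius $r_1$, which takes $O(d^2\log(D/r_1))$ cuts. Let $\bar y$ be the recorded point with the largest value of $q$.

**Proposition 7.** *In a good cell, $\bar y$ exists and $q(\bar y)\ge q^*-\gamma/4-V$.*

## 5 Second-Order Step: Recovering the Curvature

It remains to find a vector $v$ with $q(v)\ge\lambda^2V$ that has a small effect on every constraint. The following lemma bounds the Hessian of $\phi_i$ at any point in terms of function values alone.

**Lemma 8.** *Let $\phi\ge0$ be $\beta$-regular. For all $y$ and $z$,*
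$$(y-z)^\top\nabla^2\phi(z)(y-z)\le2\beta\big(\phi(y)+\beta\phi(z)\big). \tag{7}$$
*If also $\phi(0)=0$, then $\phi(sy)\le\beta s^2\phi(y)$ for $0\le s\le1/4$.*

Fix a nonempty cell and define the potential
$$\Lambda(z)=\ln\Big(\frac1m\sum_{i=1}^mh_i(z)^\nu\Big),\qquad h_i(z)=1+\frac{\phi_i(z)+\phi_i(-z)}{at_i}+\Big(\frac{g_i^\top z}{at_i}\Big)^2 .$$
Note that $\Lambda\ge0$ and $\Lambda(0)=0$.

**Proposition 9.**

1. *For all $z\in\mathbb R^d$ and $w\in\mathcal S$, we have $|w^\top\nabla\Lambda(z)|\le\sqrt H$ and $|w^\top\nabla^2\Lambda(z)w|\le H$.*
2. *If $\Lambda(v)\le\nu$ and $y\in\mathcal T$, then both points $(\lambda y\pm v)/2$ lie in $\mathcal K$.*
3. *If the $F_i$ are polynomials of degree at most $k$, where $k\ge2$, then the third derivative of $\Lambda$ along any $w\in\mathcal S$ is at most $6k\nu H^{3/2}$ in absolute value.*

By part 1, if $0<\mu\le V/H$, then $q-\mu\Lambda$ has a direction of positive curvature at every point. An unconstrained second-order ascent on this function therefore cannot stall.

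To define the ascent, use the rounding of the cell to change coordinates linearly so that
$$\mathbb B(0,1)\subset\mathcal S\subset\mathbb B(0,R). \tag{8}$$
In the rest of this section and in Section 6, norms and the matrix $A$ refer to these coordinates. For $K\ge8$, call a $C^3$ function $\tilde\Lambda$ a *$K$-surrogate* if, at every point:

- $|\tilde\Lambda-\Lambda|\le1/8$;
- $w^\top\nabla^2\tilde\Lambda\,w\le H$ for all $w\in\mathcal S$;
- its third derivative along every unit vector is at most $KH^{3/2}$ in absolute value.

> **Algorithm 2: curvature ascent with parameter $\mu$**
>
> Set $\theta=H/R^2$, $\eta=1/(KR^2\sqrt H)$ and $v=0$. While $q(v)<\mu\nu/2$:
>
> 1. Obtain estimates $b$ of $\nabla\tilde\Lambda(v)$ and $B$ of $\nabla^2\tilde\Lambda(v)$, with errors smaller than $\theta\eta/24$ and $\theta/4$.
> 2. Use symmetric Gaussian elimination to find a unit vector $w$ with $w^\top(2A-\mu B)w>3\mu\theta/4$.
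> 3. Choose the sign of $w$ so that $w^\top(2Av-\mu b)\ge0$, and replace $v$ by $v+\eta w$.
>
> Abort if step 2 has no solution or if $20\nu K^2R^6$ iterations are exceeded. Otherwise return $v$.

**Proposition 10.** *If $\tilde\Lambda$ is a $K$-surrogate and $0<\mu\le V/H$, then Algorithm 2 returns a vector $v$ with $q(v)\ge\mu\nu/2$ and $\Lambda(v)\le\nu$.*

For polynomial constraints, Proposition 9 and (8) show that $\Lambda$ itself is a $6k\nu$-surrogate. Its derivatives can be computed exactly, so the algorithm is deterministic.

## 6 Randomized Extension

General $\beta$-regular functions need not have third derivatives. For them we use Gaussian smoothing:
$$\tilde\Lambda(z)=\mathbb E\,\Lambda(z+\xi),\qquad \xi\sim\mathcal N(0,s^2I),\qquad s=\frac1{8\sqrt{dH}}.$$
By Proposition 9 and (8), $\|\nabla\Lambda\|\le\sqrt H$ and $\|\nabla^2\Lambda\|\le H$ everywhere. Hence $|\tilde\Lambda-\Lambda|\le\sqrt H\,\mathbb E\|\xi\|\le1/8$, and averaging preserves the Hessian bound on $\mathcal S$. Differentiating the Gaussian density shows that the third derivative along a unit vector $w$ equals
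$$s^{-2}\,\mathbb E\big[(w^\top\xi)\;w^\top\nabla^2\Lambda(z+\xi)w\big].$$
Its absolute value is at most $H/s$. Thus $\tilde\Lambda$ is an $8\sqrt d$-surrogate.

We obtain $b$ and $B$ by averaging fresh samples of $\nabla\Lambda(v+\xi)$ and $\nabla^2\Lambda(v+\xi)$. The samples are bounded by $\sqrt H$ and $H$, while the permitted errors are $\sqrt H/(24KR^4)$ and $H/(4R^2)$. By Hoeffding's inequality applied entrywise, $\mathrm{poly}(d,\log(\nu/\zeta))$ samples per iteration make all estimates in a given run accurate with probability at least $1-\zeta$.

## 7 Lower Bounds

The results of this section are in the Turing model. The first shows that the dependence on $\beta$ in Theorem 4 is optimal, already for one constraint.

**Theorem 11.** *There is an absolute constant $C$ such that computing a $(\rho,\gamma)$-solution is NP-hard in each of the following cases, even with $\kappa$ polynomial in $d$:*

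1. *$\mathcal C$ is an $\ell_p$ ball, $p\ge2$ is fixed, and $Cp^{-2}\le\rho\le1$;*
2. *$\mathcal C$ is defined by one convex polynomial of degree at most $k$, $k\ge2$ is fixed, and $Ck^{-4}\le\rho\le1$.*

The second result concerns the enumeration of cells. In its proof, two ellipsoids force a choice among many scales, and each scale encodes an assignment to a group of Boolean variables.

**Theorem 12.** *Let $\mathcal C=\{u:u^\top Q_iu\le1,\ i=1,\dots,m\}$ be bounded, with $Q_i\succeq0$.*

1. *If $m$ is part of the input, computing a $(d^{-c},1)$-solution is NP-hard for every fixed $c>0$, even with $\kappa$ polynomial in $d$.*
2. *Under ETH there is $c>0$ such that, for every sufficiently large fixed $m$, no algorithm computes a $(2^{-d},1)$-solution in time $O((I+\log\kappa)^{cm})$, where $I$ is the input length.*

The sign condition of [16] does not remove this hardness.

**Corollary 13.** *Over the sets of Theorem 12, it is NP-hard to approximate*
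$$\min\{(u-x)^\top\nabla^2f(x)(u-x):\ u\in\mathcal C,\ \nabla f(x)^\top(u-x)=0\}$$
*within a factor $m^{-2}$. This holds even if $x$ is first-order stationary and $u^\top\nabla^2f(u)u\le0$ for all $u$.*

Hence the corollary in Section 5.1 of [16] needs a further hypothesis unless P = NP. The change of variables that recenters the ellipsoids there is valid when $\nabla f(x)^\top x=0$, but not in general. The iteration bound of [16] is unaffected.

These lower bounds concern a prescribed anchor, and not the search for an SOSP elsewhere in $\mathcal C$. We do not know whether the factor $\log^2 2m$ in Theorem 4 can be removed within the same running time.

## 8 Appendix

### 8.1 Proof of Proposition 3

Part 1 is the cited result. For part 2, let $F(u)=\|u\|^p$. Convexity of $s\mapsto s^{p/2}$ gives
$$\|y\|^p\ge\|u\|^p+\tfrac p2\|u\|^{p-2}(\|y\|^2-\|u\|^2).$$
So the bracket in (3) is at least $\frac p2\|u\|^{p-2}\|y-u\|^2$. Since $\nabla^2F(u)\preceq p(p-1)\|u\|^{p-2}I$, inequality (3) holds with $\beta=2(p-1)$. Summing the one-dimensional case over the coordinates gives the claim for $\|u\|_p^p$.

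For part 3, symmetric dilation reduces the claim to $F(U)=\operatorname{tr}U^p$ on symmetric matrices. Put $Y=U+Z$. The function $\operatorname{tr}W^{p/2}$ is convex on positive semidefinite matrices, so
$$\operatorname{tr}Y^p\ge\operatorname{tr}U^p+\tfrac p2\operatorname{tr}\big(U^{p-2}(Y^2-U^2)\big)=\operatorname{tr}U^p+p\operatorname{tr}(U^{p-1}Z)+\tfrac p2\operatorname{tr}(U^{p-2}Z^2).$$
The second derivative of $F$ along $Z$ is $p\sum_{j=0}^{p-2}\operatorname{tr}(U^jZU^{p-2-j}Z)$. In an eigenbasis of $U$, the weighted arithmetic–geometric mean inequality bounds each trace by $\operatorname{tr}(U^{p-2}Z^2)$. ∎

### 8.2 Proof of Proposition 6

Let $\mathbb B(c,r_0)\subset\mathcal K$ be the translate of the ball in Assumption 2. Then $\ell_i(c)>0$, and $0\le\ell_i\le U_i$ on $\mathcal K$. Nonnegativity on the ball gives $\ell_i(c)\ge r_0\|g_i\|$. Since $\|c\|\le D$,
$$U_i\le\ell_i(c)+2D\|g_i\|\le3\kappa\,\ell_i(c).$$

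Let $z^*$ be optimal for (2). Put $\alpha=1/(8\kappa)$, $y_0=(1-\alpha)z^*+\alpha c$ and $\mathcal B=\mathbb B(y_0,r_1)$. As $r_1=\delta\alpha r_0/4$, every $y\in\mathcal B$ equals $(1-\alpha)z^*+\alpha c'$ for some $c'\in\mathcal K$. Therefore $y\in\mathcal K$, and
$$|q(y)-q^*|\le\|A\|\,\|y-z^*\|\,\|y+z^*\|\le2\alpha\|A\|D^2\le\gamma/4 .$$

Next,
$$\ell_i(y_0)\ge\alpha\ell_i(c)\ge\max\{\alpha r_0\|g_i\|,\ U_i/(24\kappa^2)\}.$$
Hence $|\ell_i(y)-\ell_i(y_0)|\le\frac\delta4\ell_i(y_0)$ on $\mathcal B$. With $b_i=\max_{\mathcal B}\ell_i$, we obtain
$$\min_{\mathcal B}\ell_i\ge(1-\delta/2)b_i,\qquad U_i/(24\kappa^2)\le b_i\le U_i.$$
Take the largest integer $j$ for which $t_i:=U_i(1-\delta/2)^j\ge b_i$. Then $0\le j\le(2/\delta)\ln(24\kappa^2)$ and $b_i>(1-\delta/2)t_i$. Thus $(1-\delta)t_i\le\ell_i\le t_i$ on $\mathcal B$. ∎

### 8.3 Proof of Proposition 7

We claim that some recorded point $y$ and some $y'\in\mathcal B$ satisfy $y^\top A(y'-y)\le0$. This is clear if the method stops with $Ay=0$. Otherwise the final ellipsoid has smaller volume than $\mathcal B$, so some $y'\in\mathcal B$ violates one of the kept half-spaces. Since $y'\in\mathcal T$, that half-space came from a recorded point, which proves the claim.

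Now $y'-y\in\mathcal S$, so
$$q^*-\gamma/4\le q(y')=q(y)+2y^\top A(y'-y)+q(y'-y)\le q(\bar y)+V. \qquad∎$$

### 8.4 Proof of Lemma 8

Let $\psi(\tau)=\phi(z+\tau(y-z))\ge0$ and
$$E(\tau)=\psi(1)-\psi(\tau)-(1-\tau)\psi'(\tau).$$
Inequality (3) says that $(1-\tau)^2\psi''(\tau)\le\beta E(\tau)$. Hence, on $[0,1)$,
$$E'(\tau)=-(1-\tau)\psi''(\tau)\ge-\frac{\beta E(\tau)}{1-\tau},$$
which gives $E(\tau)\ge(1-\tau)^\beta E(0)$. Multiply by $(1-\tau)^{\beta-1}$ and integrate, using integration by parts for the term with $\psi'$:
$$\frac{E(0)}{2\beta}\le\int_0^1(1-\tau)^{\beta-1}E(\tau)\,d\tau=\frac{\psi(1)}\beta+\psi(0)-(\beta+1)\int_0^1(1-\tau)^{\beta-1}\psi(\tau)\,d\tau .$$
The last integral is nonnegative, so $E(0)\le2\psi(1)+2\beta\psi(0)$. Combined with $\psi''(0)\le\beta E(0)$, this proves (7).

For the second claim take $z=0$. Then $\psi(0)=\psi'(0)=0$ and $\psi'\ge0$ on $[0,1]$, so $E\le\psi(1)$ there. It follows that $\psi''\le\frac{16}9\beta\psi(1)$ on $[0,1/4]$. Integrating twice gives $\psi(s)\le\beta s^2\psi(1)$. ∎

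### 8.5 Proof of Proposition 9

*Part 1.* Write $w=y-y'$ with $y,y'\in\mathcal T$. Then $\phi_i(y),\phi_i(y')\le t_i$ and $|g_i^\top w|\le\delta t_i$. Since $w=(y-z)-(y'-z)$ and $\nabla^2\phi_i\succeq0$, inequality (7) gives
$$w^\top\nabla^2\phi_i(z)w\le8\beta\big(t_i+\beta\phi_i(z)\big)\qquad\text{for every } z.$$
Let primes denote derivatives along a line with direction $w$, and put $\omega=18\beta/a$. Using $\delta^2=a\beta\le1$, we get
$$0\le h_i''\le\frac{16\beta}a+8\beta^2\,\frac{\phi_i(z)+\phi_i(-z)}{at_i}+\frac{2\delta^2}{a^2}\le\omega h_i .$$

A positive function $h$ on $\mathbb R$ with $h''\le\omega h$ satisfies $|h'|\le\sqrt\omega\,h$. To see this, note that $e^{-\sqrt\omega\tau}(h'+\sqrt\omega h)$ is nonincreasing in $\tau$. If it were ever negative, $h'$ would stay below a negative constant from then on, contradicting $h>0$. So $h'\ge-\sqrt\omega h$, and reversing $\tau$ gives the other bound.

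Since $H=\nu^2\omega$, the function $\Phi=\frac1m\sum_ih_i^\nu$ therefore satisfies
$$|\Phi'|\le\sqrt H\,\Phi,\qquad 0\le\Phi''\le H\Phi . \tag{9}$$
Part 1 follows from $\Lambda'=\Phi'/\Phi$ and $\Lambda''=\Phi''/\Phi-(\Phi'/\Phi)^2$.

*Part 2.* If $\Lambda(v)\le\nu$, then $h_i(v)^\nu\le me^\nu\le e^{2\nu}$, so $h_i(v)<8$. Hence $\phi_i(\pm v)\le7at_i$ and $|g_i^\top v|\le3at_i$. Let $z=(\lambda y\pm v)/2$. By convexity and Lemma 8,
$$2\phi_i(z)\le\beta\lambda^2t_i+7at_i=(121\delta^2+7)\,at_i\le7.1\,at_i .$$
Since $\ell_i(0)\ge0$ and $\lambda\le2$,
$$2\ell_i(z)\ge\lambda\ell_i(y)-3at_i\ge\big(11(1-\delta)-3\big)at_i\ge7.8\,at_i .$$
Thus $z\in\mathcal K$.

*Part 3.* The function $P(\tau)=\Phi(z+\tau w)$ is a polynomial of degree at most $k\nu$. By (9), for $|\tau|\le H^{-1/2}$ we have $P(\tau)\le3P(0)$ and $|P''(\tau)|\le3HP(0)$. Bernstein's inequality states that $|Q'(0)|\le(n/s)\max_{[-s,s]}|Q|$ for polynomials $Q$ of degree at most $n$. Applied to $P''$, it gives $|P'''(0)|\le3k\nu H^{3/2}P(0)$. At $\tau=0$ we conclude that
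$$|\Lambda'''|=\left|\frac{P'''}P-\frac{3P'P''}{P^2}+\frac{2(P')^3}{P^3}\right|\le(3k\nu+5)H^{3/2}\le6k\nu H^{3/2}. \qquad∎$$

### 8.6 Proof of Proposition 10

Work in the coordinates (8) and put $\Psi=q-\mu\tilde\Lambda$. Let $w^*\in\mathcal S$ attain $V$. It is nonzero because $V>0$. At every point $v$,
$$w^{*\top}\nabla^2\Psi(v)w^*\ge2V-\mu H\ge\mu H\ge\mu\theta\|w^*\|^2 .$$
The Hessian error is smaller than $\theta/4$, so step 2 has a solution. The chosen unit vector $w$ satisfies
$$w^\top\nabla\Psi(v)\ge-\mu\theta\eta/24,\qquad w^\top\nabla^2\Psi(v)w\ge\mu\theta/2 .$$
Since $KH^{3/2}\eta=\theta$, Taylor's theorem gives
$$\Psi(v+\eta w)-\Psi(v)\ge\mu\theta\eta^2\Big(-\frac1{24}+\frac14-\frac16\Big)=\frac{\mu}{24K^2R^6}.$$
Initially $\Psi\ge-\mu/8$. While $q(v)<\mu\nu/2$, we have $\Psi(v)\le\mu(\nu/2+1/8)$, because $\tilde\Lambda\ge-1/8$. The loop therefore ends within $18\nu K^2R^6+1$ iterations and does not abort.

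At the start of the last iteration, $\mu\tilde\Lambda=q-\Psi\le\mu(\nu/2+1/8)$, so $\Lambda\le\nu/2+1/4$. The last step increases $\Lambda$ by at most $\sqrt H\eta\le1/8$. Hence the output satisfies $\Lambda(v)\le\nu$. ∎

### 8.7 Proof of Theorem 4

The output is always feasible, so assume $q^*\ge\gamma$. Consider a good cell. It is not skipped, and $V\le\|A\|D^2\le\kappa\gamma$.

If $V<\gamma/4$, put $v=0$. Otherwise, one of the tested values of $\mu$ lies in $(V/(2H),V/H]$. For that value, Proposition 10 gives $v$ with $\Lambda(v)\le\nu$ and
$$q(v)\ge\frac{\nu V}{4H}=\frac{aV}{72\beta\nu}\ge\frac{121\,aV}{10^4\beta\nu}=\lambda^2V .$$
In both cases $q(v)\ge\lambda^2(V-\gamma/4)$, and the candidates $z_\pm=(\lambda\bar y\pm v)/2$ are feasible by Proposition 9. The parallelogram identity and Proposition 7 give
$$\frac{q(z_+)+q(z_-)}2=\frac{\lambda^2q(\bar y)+q(v)}4\ge\frac{\lambda^2}4\Big(q^*-\frac\gamma2\Big)\ge\frac{\lambda^2}8q^* .$$
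By (5), $\lambda^2/8\ge10^{-7}(\beta\nu)^{-2}=\rho$.

There are at most $N^m$ cells. Each needs two ellipsoid computations and $O(\log\kappa)$ runs of Algorithm 2, with $K=6k\nu$ in part 1 and $K=8\sqrt d$ in part 2. This gives the operation counts. In part 2, only the single run used above must have accurate estimates, because every candidate is checked for feasibility directly. ∎

### 8.8 Proof of Corollary 5

We follow the descent argument of [16], with the slack constraint used in its stochastic algorithm. Let $\rho$ be the ratio of Theorem 4 for $m+1$ constraints, and put
$$\sigma=\min\{1,\rho\gamma/(MD^3)\},\qquad r=\sigma\rho\gamma/6.$$

At an iterate $x$, use the ellipsoid method to find $u\in\mathcal C$ minimizing $\nabla f(x)^\top u$ within $\epsilon/2$. If $\nabla f(x)^\top(u-x)<-\epsilon/2$, move to $x+s(u-x)$ with $s=\min\{1,\epsilon/(2LD^2)\}$. This decreases $f$ by at least $s\epsilon/4$.

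Otherwise the first-order condition holds at $x$. Apply Algorithm 1 with $A=-\nabla^2f(x)$ to the set
$$\mathcal C\cap\{u:\nabla f(x)^\top(u-x)\le r\}.$$
This set contains $x+\vartheta(\mathcal C-x)$ for $\vartheta=r/(r+GD)$. It therefore satisfies Assumption 2 with radius $\vartheta r_0$, which gives the bound on $\kappa$.

If the output has $q(z)<\rho\gamma$, then $q^*<\gamma$ and $x$ is an $(\epsilon,\gamma)$-SOSP. Otherwise move to $x+\sigma z\in\mathcal C$, where
$$f(x+\sigma z)-f(x)\le\sigma r-\frac{\sigma^2\rho\gamma}2+\frac{\sigma^3MD^3}6\le-\frac{\sigma^2\rho\gamma}6 .$$
Summing the decreases bounds the number of iterations. In the randomized case, take a union bound over the calls. ∎

### 8.9 Proof of Theorem 11

For a cubic graph on $n$ vertices, let $\mathcal L$ be its Laplacian divided by $6$, so that $0\preceq\mathcal L\preceq I$. By [4], there are rational constants $0<c_0<c_1$ for which it is NP-hard to distinguish
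$$\max_{\sigma\in\{\pm1\}^n}\sigma^\top\mathcal L\sigma\ge c_1n\quad\text{(yes)}\qquad\text{from}\qquad\max_{\sigma\in\{\pm1\}^n}\sigma^\top\mathcal L\sigma\le c_0n\quad\text{(no)}.$$

*The objective.* Put $\bar c=(c_0+c_1)/2$ and $\Gamma=\bar c/(\bar c-c_0)$. For $z=(y,y')\in\mathbb R^{2n}$, write $\sigma=y-y'$ and $y+y'=\tau\mathbf 1+w$, where $\tau\in\mathbb R$ and $w\perp\mathbf 1$. Define
$$q(z)=\sigma^\top\mathcal L\sigma-\bar c\,n\tau^2-2\Gamma\|w\|^2,\qquad\gamma=(c_1-\bar c)n .$$
In the yes case, some $z\in\{0,1\}^{2n}$ with $y+y'=\mathbf 1$ has $q(z)\ge\gamma$.

In the no case, let $z$ be arbitrary and let $z_-$ be its negative part. We have
$$|\sigma_j|\le|y_j|+|y'_j|\le|\tau|+|w_j|+2(y_j)_-+2(y'_j)_- .$$
Truncation gives $\sigma=\sigma'+\sigma''$ with $\|\sigma'\|_\infty\le|\tau|$ and $\|\sigma''\|^2\le2\|w\|^2+16\|z_-\|^2$. A convex function on a cube is maximized at a vertex, so $\sigma'^\top\mathcal L\sigma'\le c_0n\tau^2$. By Young's inequality,
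$$\sigma^\top\mathcal L\sigma\le\frac{\bar c}{c_0}\,\sigma'^\top\mathcal L\sigma'+\Gamma\|\sigma''\|^2 .$$
Hence, in the no case,
$$q(z)\le16\,\Gamma\,\|z_-\|^2\qquad\text{for all } z. \tag{10}$$

*The feasible set.* Suppose $P:\mathbb R\to[0,\infty)$ is convex and satisfies
$$P\le1\ \text{ on }[0,1],\qquad P(-s)\ge bs^2\ \text{ for } s\ge0. \tag{11}$$
Take $\mathcal C=\{z:\sum_jP(z_j)\le2n\}$ with anchor $0$. This set contains $[0,1]^{2n}$, and all its points satisfy $\|z_-\|^2\le2n/b$. So $q^*\ge\gamma$ in the yes case, while (10) gives $q^*\le32\Gamma n/b$ in the no case. A $(\rho,\gamma)$-solution distinguishes the two cases once
$$\rho>\frac{32\,\Gamma}{(c_1-\bar c)\,b}.$$

For part 1, take $P(s)=|1-s|^p$. Then $\mathcal C$ is an $\ell_p$ ball with the anchor on its boundary, and (11) holds with $b=p(p-1)/2$.

For part 2, let $l=\lfloor(k+2)/4\rfloor\ge k/8$. With $T_l$ the Chebyshev polynomial, define
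$$W(s)=\frac{1-T_l(1-2s)}{2l^2s},$$
a polynomial of degree $l-1$. Substituting $s=\sin^2\vartheta$ gives $W=\sin^2(l\vartheta)/(l\sin\vartheta)^2$, so $0\le W(s)\le\min\{1,1/(l^2s)\}$ on $(0,1]$. Substituting $s=-\sinh^2\vartheta$ gives $W(s)\ge1$ for $s\le0$.

Define $P$ by $P''=l^4W^4$ and $P(1)=P'(1)=0$. It is convex, nonnegative, decreasing on $(-\infty,1]$, and of degree $4l-2\le k$. Moreover,
$$P(0)=\int_0^1sP''(s)\,ds\le l^4\int_0^{l^{-2}}s\,ds+l^{-4}\int_{l^{-2}}^\infty s^{-3}\,ds=1 .$$
Since $P'(0)\le0$ and $P''\ge l^4$ on the negative axis, (11) holds with $b=l^4/2$.

In both parts, $P$ grows at least quadratically and $\mathcal C$ contains a unit cube. Thus $\kappa$ is polynomial in $n$. ∎

### 8.10 Proof of Theorem 12

We reduce from 1-in-3-SAT with $n$ variables and $O(n)$ clauses. This problem is NP-hard. By the sparsification lemma [11] and the standard linear-size reduction from 3-SAT, ETH excludes time $O(2^{c_0n})$ for it, for some $c_0>0$.

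Split the variables into $h$ groups of size $\lceil n/h\rceil$, padding if necessary, and put $J=2^{\lceil n/h\rceil}$. For group $b$, form a matrix $E_b$ with one row per clause and one column per assignment to the group. Each entry counts the literals of the clause that the assignment makes true, so it lies in $\{0,1,2,3\}$. The instance is satisfiable exactly when
$$\sum_{b=1}^hE_be_{j_b}=\mathbf 1\qquad\text{for some } j_1,\dots,j_h\in\{1,\dots,J\}. \tag{12}$$

*Construction.* Given $\rho$, put $\Gamma=11h$ and $\Theta=\lceil64hJ^4\Gamma^2/\rho\rceil$. Group $b$ has variables $y_b\in\mathbb R^J$ and $\alpha_b^\pm\in\mathbb R$, and two constraints:
$$(\alpha_b^+)^2+\sum_j\Theta^{j-J}y_{bj}^2\le1,\qquad(\alpha_b^-)^2+\sum_j\Theta^{1-j}y_{bj}^2\le1 .$$
Thus $m=2h$ and $d=h(J+2)$. The anchor has $y_b=0$ and $\alpha_b^\pm=-1$. In terms of the displacements $w_b^\pm=\alpha_b^\pm+1$, the constraints say that the two sums are at most $2w_b^\pm-(w_b^\pm)^2$. In particular, $w_b^\pm\ge0$.

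With $s=\mathbf 1^\top y_1$, define the quadratic form
$$q=2s^2-\frac{\Theta^{J-1}}h\sum_bw_b^+w_b^--2\Gamma^2\Big(\sum_b(\mathbf 1^\top y_b-s)^2+\Big\|\sum_bE_by_b-s\mathbf 1\Big\|^2\Big).$$

*Completeness.* If (12) holds, take $y_b=e_{j_b}$, $w_b^+=\Theta^{j_b-J}$ and $w_b^-=\Theta^{1-j_b}$. This point is feasible because $w\le2w-w^2$ on $[0,1]$. It has $q=1$.

*Soundness.* Suppose a feasible point has $q\ge\rho$. Every subtracted term is nonnegative, so each is at most $2s^2$, and $s^2\ge\rho/2$. The vectors $\xi_b=y_b/s$ therefore satisfy
$$|\mathbf 1^\top\xi_b-1|\le1/\Gamma,\qquad\Big\|\sum_bE_b\xi_b-\mathbf 1\Big\|\le1/\Gamma . \tag{13}$$
For $i>j$, multiplying the two constraints of group $b$ gives
$$\Theta\,y_{bi}^2y_{bj}^2\le\Theta^{i-j}y_{bi}^2y_{bj}^2\le4\Theta^{J-1}w_b^+w_b^-\le8hs^2 .$$
Hence $|\xi_{bi}\xi_{bj}|\le4\sqrt{h/(\Theta\rho)}\le1/(2J^2\Gamma)$ whenever $i\ne j$.

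Let $j_b$ index an entry of $\xi_b$ of largest absolute value. By (13), that absolute value is at least $1/(2J)$. The absolute values of the other entries therefore sum to at most $1/\Gamma$. Using (13) again, we get $\|\xi_b-e_{j_b}\|_1\le3/\Gamma$ and
$$\Big\|\sum_bE_be_{j_b}-\mathbf 1\Big\|_\infty\le\frac{9h+1}\Gamma<1 .$$
The vector on the left is integral, so (12) holds. A $(\rho,1)$-solution thus has value at least $\rho$ exactly when the instance is satisfiable.

*Parameters.* The feasible set contains the unit ball and has diameter at most $2\sqrt d\,\Theta^{J/2}$.

For part 1, take $h=n$ and $\rho=d^{-c}$. Then $J=2$, and $\kappa$ is polynomial in $n$.

For part 2, fix $h$ and take $\rho=2^{-d}$. The construction time and $I+\log\kappa$ are both $O_h(J^{c_1})$ for an absolute constant $c_1$. An algorithm as in the statement would decide the instance in time
$$O_h\big(J^{c_1}+J^{2hcc_1}\big)=O_h\big(2^{c_1n/h}+2^{2cc_1n}\big).$$
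This contradicts ETH for $c=c_0/(4c_1)$ and $h>c_1/c_0$. For odd $m$, repeat one constraint. The same $c$ works because $2h+1\le3h$. ∎

### 8.11 Proof of Corollary 13

Take an instance $(\mathcal C,x,q)$ from part 1 of Theorem 12 with $c=2$. Add a coordinate $u_0$ and the constraint $u_0^2\le1$, and define
$$f(u_0,u)=-\tfrac14\big(u_0^2+q(u-u_0x)\big)^2 .$$
This is a nonpositive homogeneous quartic. By Euler's identity, $\hat u^\top\nabla^2f(\hat u)\hat u=12f(\hat u)\le0$ for every $\hat u=(u_0,u)$.

At the point $(1,x)$ the gradient is $(-1,0)$. So this point is first-order stationary, and the linear constraint in the subproblem is $u_0=1$. On that hyperplane $f(1,x+z)=-\frac14(1+q(z))^2$, whose Hessian form at $z=0$ is $-q(z)$. The subproblem is therefore (2) with its sign reversed. It has $2n+1\le d$ constraints, so the stated factor is at least $d^{-2}$ and Theorem 12 applies. ∎
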